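\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{cleveref}
\newtheorem{observation}{Observation}
\newcommand{\YN}{\mathcal{Y}_N}
\newcommand{\YX}{\mathcal{Y}_X}
\newcommand{\Oh}{\mathcal{O}}
\DeclareMathOperator{\ind}{ind}

\begin{document}
\title{Pareto Fronts of the Unweighted Multiobjective Spanner Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The \emph{Multiobjective Spanner (MSp)} problem asks for all optimal trade-offs between the cost and the stretch of a spanner. Bökler and Jasper observed that unweighted instances on $n$ vertices have $\Oh(n)$ non-dominated points. We determine which non-dominated sets undirected, unweighted instances can have, up to a constant factor in the number of edges. Let $\tau_k$ be the least stretch of a spanner with fewer than $n-1+k$ edges. We show that every integer sequence $\tau_1\geq\dots\geq\tau_K\geq2$ occurs in a graph of cycle rank $K$, and that the smallest such graph has $\Theta(K+\sum_k\tau_k/\log(2k))$ edges. The lower bound implies that no graph is a worst case for ultra-sparse spanners at more than a bounded number of scales. We deduce that the maximum numbers of non-dominated points and of extreme points are $\Theta(\sqrt{n\log n})$ and $\Theta(n^{1/3}\log n)$. Both orders are attained by degree-3 bounded graphs. For planar graphs the orders are $\Theta(\sqrt n)$ and $\Theta(n^{1/3}\log^{2/3}n)$, attained by degree-3 bounded outerplanar graphs. For unweighted directed instances, both are $\Theta(n)$.

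\keywords{Multiobjective Optimization \and Graph Spanners \and Extreme Points \and Girth}
\end{abstract}

\section{Introduction}
A \emph{spanner} of a connected, simple graph $G=(V,E)$ is a set $S\subseteq E$ for which $(V,S)$ is connected. Its \emph{stretch} is the largest factor by which it lengthens a distance \cite{PS89}. The \emph{Multiobjective Spanner (MSp)} problem of Bökler and Jasper \cite{BJ22} minimizes cost and stretch simultaneously. This paper concerns its unweighted instances, in which all costs and lengths equal $1$. We write $d^S(u,v)$ for the distance of $u$ and $v$ in $(V,S)$.

\begin{definition}[Unweighted MSp \cite{BJ22}]
An instance is a connected, undirected graph $G=(V,E)$ with $n\geq2$ vertices and $m$ edges. The value vector of a spanner $S$ has the components
\[ f_1(S)=|S| \quad\text{and}\quad f_2(S)=\max_{u\neq v}\frac{d^S(u,v)}{d^E(u,v)}. \]
The task is to find the non-dominated set (or Pareto front) $\YN$, i.e., the componentwise minimal elements of the set $\mathcal Y$ of all value vectors.
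\end{definition}

The \emph{extreme points} $\YX\subseteq\YN$ are the vertices of $\operatorname{conv}(\mathcal Y)+\mathbb R^2_{\geq}$. Equivalently, they are the non-dominated points that some weighted sum of the objectives singles out. Thus $|\YN|$ is the number of alternatives a decision maker has to compare, and $|\YX|$ is the number that remain if preferences are linear.

Bökler and Jasper showed that weighted instances can have exponentially many non-dominated points, even on degree-3 bounded outerplanar graphs. For unweighted instances, they observed that $|\YN|$ is at most linear \cite[Observation~2]{BJ22}. They used this to prove that neither $\YN$ nor $\YX$ can be computed in output-polynomial time unless $\mathbf P=\mathbf{NP}$. Later work treats approximations \cite{BCJ25} and parameterized algorithms \cite{BCJ26a} for spanners with independent costs and lengths, as well as approximate Pareto sets \cite{BCJ26b}. We ask how far the linear bound can be improved and, more generally, which sets are Pareto fronts of unweighted graphs. We know of no earlier work on these questions.

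It is convenient to encode the front as a sequence. The \emph{excess} of a spanner $S$ is $|S|-n+1$. The excess $K=m-n+1$ of $E$ is the \emph{cycle rank} of $G$.

\begin{definition}[Stretch Sequence]
For $1\leq k\leq K$, let $\tau_k$ be the least stretch of a spanner of $G$ with excess less than $k$. We call $\tau=(\tau_1,\dots,\tau_K)$ the stretch sequence of $G$.
\end{definition}

The stretch sequence determines $\YN$ up to a translation along the cost axis, and vice versa. The worst case of a \emph{single} entry is well understood. The greedy spanner of Althöfer et al.\ \cite{ADDJS93} for stretch $t$ has girth greater than $t+1$. Together with the Moore-type girth bound of Bollobás and Szemerédi \cite{BS02}, this gives
\begin{equation}\label{eq:moore}
\tau_k=\Oh\Bigl(\frac{n\log(2k)}{k}\Bigr)\qquad\text{for }k\leq\min\{K,n\}.
\end{equation}
Subdivided cubic graphs of logarithmic girth show that \eqref{eq:moore} is tight, but the graph depends on $k$. Spanners of excess $o(n)$ are called \emph{ultra-sparse}; see \cite{EN16,BEG22} for efficient constructions and lower bounds. For planar graphs, Euler's formula removes the logarithm from \eqref{eq:moore}.

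The sum of all entries is at most the total stretch of any spanning tree, since one may add the $k-1$ most stretched edges to the tree. However, every spanning tree of the square grid has total stretch $\Omega(n\log n)$ \cite{AKPW95}. So neither approach gives a bound below $n\log n$ for $\sum_k\tau_k$, even on planar graphs.

\subsubsection{Contribution and Organisation.}
All instances are unweighted, and they are undirected unless stated otherwise. Logarithms are to base $2$. For a sequence $\tau=(\tau_1,\dots,\tau_K)$, let
\[ \Phi(\tau)=\sum_{k=1}^{K}\Bigl(1+\frac{\tau_k}{\log(2k)}\Bigr). \]
For $\delta\in\mathbb N_+$, we call a graph \emph{$\delta$-sparse} if each of its simple minors with $N\geq1$ vertices has fewer than $\delta N$ edges. Planar graphs are $3$-sparse. By a theorem of Mader \cite{Mader67}, for every proper minor-closed class there is a $\delta$ such that all its graphs are $\delta$-sparse.

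After some preparation in \Cref{sec:prelim}, we prove in \Cref{sec:lower} a lower bound on the size of any graph with a given front.

\begin{theorem}\label{thm:lower}
The stretch sequence of a graph with $n$ vertices and $m$ edges satisfies
\[ \sum_{k=1}^{\min\{K,n\}}\frac{\tau_k}{\log(2k)}\leq201\,n \qquad\text{and}\qquad \Phi(\tau)\leq179\,m. \]
If the graph is $\delta$-sparse, then also $\sum_{k=1}^K\tau_k\leq112\,\delta n$.
\end{theorem}

The summands are non-increasing, so the first inequality implies \eqref{eq:moore}. In contrast, summing \eqref{eq:moore} only bounds the same sum by $\Oh(n\log n)$. Grouping the summands into the ranges $(k/2,k]$ shows that, in any one graph, $\tau_k\geq\varepsilon n\log(2k)/k$ holds for at most $402/\varepsilon$ powers of two $k\leq\min\{K,n\}$. In this sense, a graph can attain \eqref{eq:moore} at only boundedly many scales.

In \Cref{sec:real}, we show that \Cref{thm:lower} is tight for every single sequence. The given sequence is reproduced exactly, and no regularity is assumed.

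\begin{theorem}\label{thm:real}
Every non-empty integer sequence $\tau_1\geq\dots\geq\tau_K\geq2$ is the stretch sequence of a degree-3 bounded graph with at most $4000\,\Phi(\tau)$ edges. It is also the stretch sequence of a degree-3 bounded outerplanar graph with at most $\frac32\sum_k\tau_k$ vertices.
\end{theorem}

Hence the least number of edges of a graph with stretch sequence $\tau$ is $\Theta(\Phi(\tau))$, and among planar graphs it is $\Theta(\sum_k\tau_k)$. In particular, the front of any graph with $m$ edges is a translate of the front of a degree-3 bounded graph with $\Oh(m)$ edges. The front of any planar graph is a translate of the front of a degree-3 bounded outerplanar graph with $\Oh(n)$ vertices.

In \Cref{sec:YN,sec:YX}, we use this characterization to count points.

\begin{theorem}\label{thm:YN}
The maximum of $|\YN|$ over unweighted instances with at most $n$ vertices is $\Theta(\sqrt{n\log n})$ for undirected graphs, $\Theta(\sqrt n)$ for undirected planar graphs, and $\Theta(n)$ for directed graphs.
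\end{theorem}

\begin{theorem}\label{thm:YX}
The maximum of $|\YX|$ over unweighted instances with at most $n$ vertices is $\Theta(n^{1/3}\log n)$ for undirected graphs, $\Theta(n^{1/3}\log^{2/3}n)$ for undirected planar graphs, and $\Theta(n)$ for directed graphs.
\end{theorem}

In both theorems, the three lower bounds are attained by degree-3 bounded graphs, degree-3 bounded outerplanar graphs and acyclic digraphs, respectively. The planar upper bounds hold for every fixed proper minor-closed class. The first two upper bounds of \Cref{thm:YN} can also be derived from \eqref{eq:moore} and its planar version. For \Cref{thm:YX}, using these known bounds in place of \Cref{thm:lower} loses a factor of $\log^{1/3}n$. We close with open questions in \Cref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}
We write $[q]=\{1,\dots,q\}$ and $d=d^E$. The distance from a vertex to a vertex set is the distance to its nearest element. A graph is \emph{degree-3 bounded} if its maximum degree is at most $3$.

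Replacing each edge of a shortest path by a shortest path in $S$ shows that $f_2(S)=\max_{\{u,v\}\in E}d^S(u,v)$; see \cite[Lemma~2]{BJ22}. So the stretch is an integer in $[n-1]$, and only $E$ has stretch $1$. It follows that $n-1\geq\tau_1\geq\dots\geq\tau_K\geq2$.

For $t\in\mathbb N_+$, let $x(t)$ be the least excess of a spanner with stretch at most $t$. Then $\tau_k\leq t$ holds if and only if $x(t)<k$. This gives the following.

\begin{observation}\label{obs:front}
We have $x(t)=|\{k\in[K]:\tau_k>t\}|$ for all $t\in\mathbb N_+$, and
\[ \YN=\bigl\{(n-1+x(t),\,t) : t\in\{1,\tau_1,\dots,\tau_K\}\bigr\}. \]
\end{observation}

For our constructions we need a way to certify a stretch sequence. Let $F$ be a spanning tree of $G$. The edges outside $F$ are \emph{chords}, and the \emph{label} of a chord $\{u,v\}$ is $d^F(u,v)$. A chord with label $\sigma$ closes a \emph{fundamental cycle} of length $\sigma+1$. We call $F$ \emph{exact} if, for every chord, no cycle of $G$ through this chord is shorter than its fundamental cycle. The next proof uses a rank argument familiar from minimum cycle bases \cite{KLM09}.

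\begin{lemma}\label{lem:exact}
If $F$ is exact, then the stretch sequence of $G$ consists of the labels of the chords, in non-increasing order.
\end{lemma}
\begin{proof}
Fix $t\in\mathbb N_+$ and let $L$ be the set of chords with label greater than $t$. By Observation~\ref{obs:front}, it suffices to show $x(t)=|L|$. The spanner $F\cup L$ has stretch at most $t$, so $x(t)\leq|L|$.

Now let $S$ be any spanner with stretch at most $t$. Consider the linear map $Z\mapsto Z\cap L$ from the cycle space of $G$ over $\mathbb F_2$ to $\mathbb F_2^L$. The fundamental cycles show that it is surjective. Every $e\in E\setminus S$ lies on a cycle $Z_e\subseteq S\cup\{e\}$ of length at most $t+1$. Since $F$ is exact, $Z_e\cap L=\emptyset$. For any $Z$ in the cycle space of $G$, the element $Z+\sum_{e\in Z\setminus S}Z_e$ lies in the cycle space of $(V,S)$ and has the same image as $Z$. Hence the cycle space of $(V,S)$ has dimension at least $|L|$. This dimension is the excess of $S$. \qed
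\end{proof}

In the directed problem (diMSp) \cite{BJ22}, the input is a weakly connected digraph. A spanner has to preserve reachability, and the stretch is taken over the pairs joined by a directed path. For unweighted instances, the stretch is again attained at an arc and lies in $[n-1]$. Therefore $|\YX|\leq|\YN|\leq n-1$.

\section{Lower Bound}\label{sec:lower}
We prove \Cref{thm:lower} by splitting $n-1$ into a sum $r_1+r_2+\dots$ such that each $r_j$ pays for a bounded number of entries of $\tau$. The numbers $r_j$ come from a variant of the farthest-first traversal \cite{Gonzalez85} that adds whole paths instead of single vertices.

Let $T_0$ consist of an arbitrary vertex. For $i\geq1$, choose a vertex of maximum distance from $V(T_{i-1})$ and call this distance $r_i$. Let $P_i$ be a shortest path from the chosen vertex to $V(T_{i-1})$, let $a_i$ be its end in $T_{i-1}$, and put $T_i=T_{i-1}\cup P_i$. Then $T_i$ is a tree with $r_i$ more vertices than $T_{i-1}$. Once the tree is spanning, all further paths are trivial. Hence
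\begin{equation}\label{eq:sumr}
\sum_{i\geq1}r_i=n-1.
\end{equation}

The \emph{index} $\ind(v)$ of a vertex is the least $i\geq1$ with $v\in V(P_i)$. Each $P_i$ is a shortest path in $G$. Moreover, its subpath from any of its vertices to $a_i$ is a shortest path from that vertex to $V(T_{i-1})$. For $j\geq1$ and vertices $u,v$ of $T=T_j$, this yields
\begin{align}
\ind(u)=\ind(v)\quad&\Longrightarrow\quad d^T(u,v)=d(u,v),\label{eq:same}\\
\ind(u)>\ind(v)\quad&\Longrightarrow\quad d^T(u,a_{\ind(u)})\leq d(u,v).\label{eq:diff}
\end{align}
We first extend $T_j$ to a spanning tree whose badly stretched edges are confined to $2j$ places.

\begin{lemma}\label{lem:places}
Let $j\geq1$ and $D=2r_{j+1}+1$. There are a spanning tree $F$ and a non-empty set $A$ of at most $2j$ vertices such that every edge $\{u,v\}\in E$ satisfies
\[ d^F(u,v)\leq2D\qquad\text{or}\qquad\max\{d^F(u,A),\,d^F(v,A)\}\leq5D. \]
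\end{lemma}
\begin{proof}
Put $T=T_j$ and $r=r_{j+1}$. Extend $T$ to a spanning tree $F$ by joining each vertex outside $T$ to a neighbor that is closer to $V(T)$. From any vertex $v$, these edges lead to a vertex $v'$ of $T$ with $d^F(v,v')\leq r$. For $i\in[j]$, let $b_i$ be a vertex of least index among the vertices $b$ of $T$ with $d(a_i,b)\leq2D$. Let $A=\{a_i,b_i:i\in[j]\}$.

Consider an edge $\{u,v\}$. Then $d(u',v')\leq D$. If $u'$ and $v'$ have the same index, \eqref{eq:same} gives $d^F(u,v)\leq D+2r\leq2D$.

Otherwise, we may assume $i\coloneqq\ind(u')>\ind(v')$. By \eqref{eq:diff}, we have $d^T(u',a_i)\leq D$, and thus $d(a_i,v')\leq2D$. The choice of $b_i$ implies $\ind(b_i)\leq\ind(v')$ and $d(v',b_i)\leq4D$. If these two indices are equal, \eqref{eq:same} gives $d^T(v',b_i)\leq4D$. If not, \eqref{eq:diff} gives $d^T(v',a_{\ind(v')})\leq4D$. So both $u'$ and $v'$ are within distance $4D$ of $A$ in $T$. Since $r\leq D$, the claim follows. \qed
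\end{proof}

We repair these places with the standard method of contracting clusters and taking a spanner of the contracted graph \cite{PS89,BEG22}.

\begin{lemma}\label{lem:repair}
For every $j\geq1$, the graph $G$ has a spanner with excess less than $4j$ and stretch at most $22(2r_{j+1}+1)\log(4j)$. If $G$ is $\delta$-sparse, it also has a spanner with excess less than $2\delta j$ and stretch at most $22(2r_{j+1}+1)$.
\end{lemma}
\begin{proof}
Take $D$, $F$ and $A$ from \Cref{lem:places}. Run a breadth-first search in $F$ from all vertices of $A$ simultaneously, up to depth $5D$. This yields disjoint subtrees $B_a$ of $F$, for $a\in A$, each of diameter at most $10D$. They cover all $v$ with $d^F(v,A)\leq5D$. Let $Q$ be the simple graph on $A$ in which $a\neq a'$ are adjacent if $G$ has an edge between $B_a$ and $B_{a'}$. It is a minor of $G$.

Suppose that $s\geq1$ and that $Q'\subseteq Q$ joins the ends of every edge of $Q$ by a path with at most $s$ edges. For each edge of $Q'$, add one corresponding edge of $G$ to $F$. The resulting spanner $S$ has excess at most $|E(Q')|$. Let $\{u,v\}\in E$ with $d^F(u,v)>2D$. Then $u\in B_a$ and $v\in B_{a'}$, where $a$ and $a'$ are equal or adjacent in $Q$. So $S$ contains a $u$-$v$-walk that passes through at most $s+1$ of the subtrees and uses at most $s$ edges between them. Therefore
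\[ f_2(S)\leq10D(s+1)+s\leq11D(s+1). \]
If $G$ is $\delta$-sparse, the choice $Q'=Q$ and $s=1$ proves the second claim.

For the first claim, we choose $Q'$ greedily as in \cite{ADDJS93}. Let $\kappa=\lceil\log(2j)\rceil\leq\log(4j)$, and let $Q'$ be a maximal spanning subgraph of $Q$ without cycles of length at most $2\kappa$. By maximality, we may take $s=2\kappa-1$, so $f_2(S)\leq22D\kappa$. Assume that $Q'$ has a subgraph of minimum degree at least $3$. From any of its vertices there start at least $3\cdot2^{\kappa-1}>|A|$ paths of length $\kappa$, and their ends are distinct. This is impossible. Hence we can dismantle $Q'$ by repeatedly deleting a vertex of degree at most $2$, and $|E(Q')|<2|A|\leq4j$. \qed
\end{proof}

It remains to sum up. For $k\leq3$ we use $\tau_k\leq n-1$. For $4j\leq k<4(j+1)$ with $j\geq1$, \Cref{lem:repair} gives $\tau_k/\log(2k)\leq44r_{j+1}+22$. With \eqref{eq:sumr}, we obtain for every $q\leq K$ that
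\[ \sum_{k=1}^{q}\frac{\tau_k}{\log(2k)}\leq3(n-1)+4\cdot44(n-1)+22q=179(n-1)+22q. \]
For $q=\min\{K,n\}$, this is at most $201n$. For $q=K$, it gives $\Phi(\tau)\leq179(n-1)+23K\leq179m$.

If $G$ is $\delta$-sparse, then $K<\delta n$. We use $\tau_k\leq n$ for $k<2\delta$, and $\tau_k\leq44r_{j+1}+22$ for $2\delta j\leq k<2\delta(j+1)$ with $j\geq1$. This gives
\[ \sum_{k=1}^K\tau_k\leq2\delta n+88\delta n+22K\leq112\,\delta n, \]
which completes the proof of \Cref{thm:lower}.

\section{Realization}\label{sec:real}
We assemble the graphs for \Cref{thm:real} from smaller parts. A \emph{piece} is a connected, degree-3 bounded graph with at least two vertices of degree at most $2$, together with an exact spanning tree. Deleting a chord from a piece leaves a piece and does not change the other labels.

\begin{observation}\label{obs:link}
Disjoint pieces can be linked in a row by bridges, using at most two distinct vertices of degree at most $2$ in each piece. This at most doubles the number of edges and creates no new cycle. The resulting graph is degree-3 bounded, and the trees and bridges form an exact spanning tree. By \Cref{lem:exact}, its stretch sequence consists of the labels of all pieces.
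\end{observation}

A cycle of length $\tau_k+1$ is a piece with the single label $\tau_k$. Linking such cycles for all $k\in[K]$ gives an outerplanar graph with $\sum_k(\tau_k+1)\leq\frac32\sum_k\tau_k$ vertices. This proves the second part of \Cref{thm:real}.

To save a logarithmic factor, the fundamental cycles have to overlap heavily. Large girth alone does not give an exact tree. We need graphs in which all fundamental cycles are shortest cycles. These are the graphs attaining the lower bound ``girth minus one'' on the stretch of a spanning tree, which Lin and Lin \cite{LL25} propose to characterize. We construct examples by greedily joining distant vertices, an idea that goes back to Erd\H{o}s and Sachs \cite{ES63}. Leaves of trees are also paired to obtain logarithmic girth in \cite{AGS21}. Here we lengthen only the lowest third of the levels of a tree, which lets the girth reach the length of the fundamental cycles exactly.

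\begin{lemma}\label{lem:gadget}
For every $h\in\mathbb N_+$, there is a piece $H_h$ with at most $12\cdot8^h$ tree edges and at least $8^h/16$ chords, such that every fundamental cycle has length $16h+1$ and no cycle is shorter.
\end{lemma}
\begin{proof}
Take a complete binary tree with $N=8^h$ leaves. Number its levels from $0$ at the leaves to $3h$ at the root. For every $a\in[h]$, replace each edge between the levels $a-1$ and $a$ by a path of length $6$. The resulting tree $F$ has at most $12N$ edges. The distance from a vertex of level $a$ to the leaves below it is
\[ w(a)=\begin{cases}6a&\text{if }a\leq h,\\ 5h+a&\text{if }a>h.\end{cases} \]
In particular, any two leaves have distance at most $2w(3h)=16h$ in $F$.

Call a leaf of $F$ \emph{free} if no chord is incident to it. While there are two free leaves with distance at least $16h$ in the current graph, join them by a chord. Their distance in $F$ is then exactly $16h$, and every new cycle has length at least $16h+1$. The chords form a matching on the leaves. So the final graph $H_h$ is a piece with the required cycle lengths. It remains to show that at most $7N/8$ leaves are free in $H_h$.

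Fix a free leaf $u$; if there is none, we are done. Every other free leaf $v$ is joined to $u$ by a path of length less than $16h$. As the chords form a matching that misses $u$ and $v$, this path consists of $j\geq1$ non-trivial leaf-to-leaf paths of $F$, separated by single chords. Let $a_1,\dots,a_j\geq1$ be the highest levels that these $j$ paths reach. We call $(a_1,\dots,a_j)$ the \emph{type} of the path. It satisfies
\begin{equation}\label{eq:type}
w(a_1)+\dots+w(a_j)<8h.
\end{equation}
From a given leaf, there are $2^{a-1}$ leaf-to-leaf paths in $F$ with highest level $a$, and the end of such a path determines the next chord. So a type accounts for at most $\prod_i2^{a_i-1}$ leaves $v$. The sum of this product over all sequences of positive integers with sum $z\geq1$ is
\[ \sum_{j=1}^{z}\binom{z-1}{j-1}2^{z-j}=3^{z-1}. \]
Call an entry \emph{high} if it exceeds $h$. By \eqref{eq:type}, a type has at most one high entry. Thus the following cases cover all types.
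\begin{enumerate}
\item We have $j=1$. Then $a_1<3h$, so $u$ and $v$ lie below the same child of the root. This accounts for at most $N/2$ leaves, including $u$.
\item No entry is high. By \eqref{eq:type}, the entries sum to some $z<4h/3$. Since $3^{4/3}<9/2$, the number of such leaves is at most
\[ \sum_{1\leq z<4h/3}3^{z-1}\leq\frac12\Bigl(\frac92\Bigr)^{h}=\frac N2\Bigl(\frac9{16}\Bigr)^h\leq\frac{9N}{32}. \]
\item We have $j\geq2$ and one entry $a$ is high. Let $z\geq1$ be the sum of the other entries. By \eqref{eq:type}, $a<3h-6z$. So the factors $2^{a-1}$ for the possible values of $a$ sum to at most $N/64^z$. There are at most $z+1\leq2^z$ positions for the high entry among the others. The number of such leaves is therefore at most
\[ N\sum_{z\geq1}\frac{2^z\,3^{z-1}}{64^z}=\frac N{29}. \]
\end{enumerate}
As $\frac12+\frac9{32}+\frac1{29}<\frac78$, there are at least $N/16$ chords. \qed
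\end{proof}

By subdividing these pieces, we can cheaply produce many labels of similar size.

\begin{lemma}\label{lem:batch}
For all integers $\sigma_1\geq\dots\geq\sigma_q\geq2$, there are disjoint pieces whose labels are exactly $\sigma_1,\dots,\sigma_q$ and whose total number of edges is at most
\[ 305\,q\Bigl(2+\frac{\sigma_q}{\log(2q)}\Bigr)+q(\sigma_1-\sigma_q). \]
\end{lemma}
\begin{proof}
Let $g=\sigma_q+1$, $h_0=\lfloor\log_8q\rfloor+1$ and $\ell=\lceil g/(16h_0+1)\rceil$. Since $16h_0+1\geq\log(2q)\geq1$, we have $\ell\leq2+\sigma_q/\log(2q)$. So it suffices to use at most $305q\ell+q(\sigma_1-\sigma_q)$ edges. Let $h$ be the largest integer with $\ell(16h+1)\leq g$. Then
\[ 0\leq h\leq h_0\qquad\text{and}\qquad0\leq g-\ell(16h+1)<16\ell. \]
If $h=0$, then $g<17\ell$, and $q$ cycles of lengths $\sigma_1+1,\dots,\sigma_q+1$ suffice.

If $h\geq1$, take $\lceil16q/8^h\rceil$ copies of $H_h$. They have at least $q$ chords. As $8^h\leq8q$, they have at most $192q+12\cdot8^h\leq288q$ tree edges. Keep $q$ chords $e_1,\dots,e_q$ and delete the others. For $k\in[q]$, put
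\[ z_k=\sigma_k+1-\ell(16h+1),\qquad\text{so that}\qquad0\leq z_k<16\ell+\sigma_1-\sigma_q. \]
Replace every tree edge by a path of length $\ell$, and every $e_k$ by a path of length $\ell+z_k$. One edge of the latter path becomes the new chord, and its other edges join the tree.

A cycle through this chord is a subdivision of a cycle through $e_k$. So its length is at least $\ell(16h+1)+z_k=\sigma_k+1$, with equality for the fundamental cycle. Hence the new trees are exact and have the required labels. The number of edges is at most $288q\ell+17q\ell+q(\sigma_1-\sigma_q)$. \qed
\end{proof}

Now let $\tau$ be as in \Cref{thm:real}, and let $p=\lfloor\sqrt K\rfloor$. Extend $\tau$ to length $p^2+2p\leq3K$ by repeating $\tau_K$. The summands of $\Phi$ are non-increasing, so the value $\Phi'$ of the extended sequence is at most $3\Phi(\tau)$. For every $i\in[p]$, apply \Cref{lem:batch} to the entries with indices in
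\[ I_i=\{i^2,\dots,i^2+2i\},\qquad q_i\coloneqq|I_i|=2i+1. \]
Every $k\in I_i$ satisfies $k\leq q_i^2$, and hence
\begin{equation}\label{eq:logs}
\log(2k)\leq2\log(2q_i)\leq2q_i.
\end{equation}
Thus the first terms of the bound in \Cref{lem:batch} sum to at most $610\,\Phi'$.

For the second terms, put $y_i=\tau_{i^2}$ for $i\in[p]$, and $y_{p+1}=0$. Every entry with index in $I_i$ is at least $y_{i+1}$. So \eqref{eq:logs} gives $y_{i+1}\leq\sum_{k\in I_i}\tau_k/q_i\leq2\sum_{k\in I_i}\tau_k/\log(2k)$. Since also $y_1\leq\Phi'$, the second terms sum to at most
\[ \sum_{i=1}^p(2i+1)(y_i-y_{i+1})=3y_1+2\sum_{i=2}^py_i\leq7\,\Phi'. \]
Finally, delete the chords of the added entries and link all pieces as in Observation~\ref{obs:link}. The resulting graph is degree-3 bounded, has stretch sequence $\tau$, and has at most $2\cdot617\,\Phi'\leq4000\,\Phi(\tau)$ edges. This proves \Cref{thm:real}. Note that the graph has no more vertices than edges, because $K\geq1$.

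\section{Non-Dominated Set}\label{sec:YN}
For the upper bounds in this section and the next, we read \Cref{thm:lower} as a bound on the area under the front.

\begin{lemma}\label{lem:area}
For every graph on $n$ vertices, there is a positive integer $t^*\leq201\log(2n)$ such that
\begin{equation}\label{eq:area}
\sum_{t\geq t^*}x(t)\leq W
\end{equation}
holds with $W=201\,n\log(2n)$. For $\delta$-sparse graphs, \eqref{eq:area} holds with $t^*=1$ and $W=112\,\delta n$.
\end{lemma}
\begin{proof}
By Observation~\ref{obs:front}, $\sum_{t\geq1}x(t)\leq\sum_k\tau_k$. So if the graph is $\delta$-sparse or $K\leq n$, the respective claim follows from \Cref{thm:lower} with $t^*=1$. If $K>n$, then \Cref{thm:lower} gives $\sum_{k\leq n}\tau_k\leq201\,n\log(2n)$. In particular, $t^*\coloneqq\tau_n\leq201\log(2n)$. For $t\geq t^*$, only indices $k\leq n$ contribute to $x(t)$, and \eqref{eq:area} follows. \qed
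\end{proof}

Distinct non-dominated points have distinct stretches and distinct excesses. If $p+1$ of them have stretch at least $t^*$, then \eqref{eq:area} gives $0+1+\dots+p\leq W$. Hence $|\YN|\leq t^*+\sqrt{2W}$. This is $\Oh(\sqrt{n\log n})$ in general and $\Oh(\sqrt{\delta n})$ for $\delta$-sparse graphs.

For the lower bounds, consider $\tau=(p+1,p,\dots,2)$ with $p\geq2$. By Observation~\ref{obs:front}, a graph with this stretch sequence has $p+1$ non-dominated points. We have $\sum_k\tau_k=\Oh(p^2)$. Splitting the indices at $\sqrt p$ gives
\[ \Phi(\tau)\leq p+(p+1)\Bigl(\sqrt p+\frac{2p}{\log p}\Bigr)=\Oh\Bigl(\frac{p^2}{\log p}\Bigr). \]
So \Cref{thm:real} provides a degree-3 bounded graph with at most $n$ vertices for some $p=\Theta(\sqrt{n\log n})$, and a degree-3 bounded outerplanar one for some $p=\Theta(\sqrt n)$.

\subsubsection{The Directed Case.}
Let $p\in\mathbb N_+$ and $I\subseteq[p]^2$. We define an acyclic digraph $G(I)$ on $4p$ vertices. Start with the directed path $(a_p,\dots,a_1,b_1,\dots,b_p)$. For every $i\in[p]$, add new vertices $u_i,v_i$ and the arcs $(u_i,a_i)$ and $(b_i,v_i)$. These $4p-1$ arcs form an oriented tree. For every $(i,j)\in I$, add the \emph{shortcut} $(u_i,v_j)$.

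A shortcut leads from a source to a sink, so it lies on no longer path. Hence the spanners of $G(I)$ are exactly the arc sets that contain the tree. The stretch of a spanner is the maximum of $i+j+1$ over the omitted shortcuts $(u_i,v_j)$, or $1$ if none is omitted.

For $I=\{(i,i):i\in[p]\}$, each of the stretches $1,3,\dots,2p+1$ therefore belongs to a non-dominated point. This digraph is even planar and degree-3 bounded. Together with $|\YN|\leq n-1$, this completes the proof of \Cref{thm:YN}.

\section{Extreme Points}\label{sec:YX}
The extreme points form a convex chain of lattice points. We count the vertices of such a chain through its edge vectors, following the classical method of Jarník \cite{Jarnik26} and Andrews \cite{Andrews63}. Logarithmic factors arise because the chain can have many scales, as for the integer hull of a hyperbola \cite{ABCS25}.

\begin{lemma}\label{lem:chain}
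If \eqref{eq:area} holds for some $t^*\in\mathbb N_+$ and $W\geq2$, then $|\YX|\leq t^*+\Oh(W^{1/3}\log^{2/3}W)$.
\end{lemma}
\begin{proof}
Fewer than $t^*$ extreme points have stretch less than $t^*$. We may assume that there are others; let $t_0<\dots<t_p$ be their stretches. For $i\in[p]$, define the \emph{step} $(\alpha_i,\beta_i)\in\mathbb N_+^2$ by $\alpha_i=t_i-t_{i-1}$ and $\beta_i=x(t_{i-1})-x(t_i)$. The slopes $\beta_i/\alpha_i$ are strictly decreasing, so the steps are pairwise distinct.

For every $t\in\mathbb N_+$, the point $(n-1+x(t),t)$ lies in $\operatorname{conv}(\mathcal Y)+\mathbb R^2_{\geq}$, and consecutive extreme points span an edge of this polyhedron. Hence $x(t_{i-1}+z)\geq x(t_{i-1})-z\beta_i/\alpha_i$ for $z=0,\dots,\alpha_i-1$. As $\beta_i\leq x(t_{i-1})$, these $\alpha_i$ values sum to at least $\alpha_ix(t_{i-1})/2$. With \eqref{eq:area}, we get
\begin{equation}\label{eq:pairs}
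\sum_{1\leq i\leq j\leq p}\alpha_i\beta_j\leq\sum_{i=1}^p\alpha_i\,x(t_{i-1})\leq2W.
\end{equation}

For $s\in\mathbb Z$, let \emph{class} $s$ consist of the steps with $2^s\leq\beta_i/\alpha_i<2^{s+1}$, and let $p_s$ be their number. By \eqref{eq:pairs}, all $\alpha_i$ and $\beta_i$ are at most $2W$. So only $\Oh(\log W)$ classes are non-empty.

A step of class $s$ with $\alpha_i\beta_i\leq z$ has $\alpha_i\leq\sqrt{z/2^s}$ and $\beta_i\leq\sqrt{2^{s+1}z}$. There are at most $\sqrt2\,z$ such pairs of positive integers. Thus at least $p_s/2$ steps of class $s$ satisfy $\alpha_i\beta_i>p_s/4$. For any two of them, possibly equal, we have
\[ (\alpha_i\beta_j)^2=(\alpha_i\beta_i)(\alpha_j\beta_j)\,\frac{\beta_j/\alpha_j}{\beta_i/\alpha_i}\geq\frac12\Bigl(\frac{p_s}4\Bigr)^2\geq\Bigl(\frac{p_s}8\Bigr)^2. \]
They form at least $p_s^2/8$ pairs $i\leq j$. So \eqref{eq:pairs} gives $\sum_sp_s^3\leq128\,W$. Hölder's inequality over the non-empty classes yields $p=\sum_sp_s=\Oh(W^{1/3}\log^{2/3}W)$. \qed
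\end{proof}

By \Cref{lem:area,lem:chain}, we have $|\YX|=\Oh(n^{1/3}\log n)$ for all undirected graphs. For $\delta$-sparse graphs with fixed $\delta$, we get $|\YX|=\Oh(n^{1/3}\log^{2/3}n)$. One family of sequences matches both bounds.

\begin{lemma}\label{lem:convex}
For every $M=2^J$ with $J\in\mathbb N_+$, there is an integer sequence $\tau_1\geq\dots\geq\tau_K\geq2$ with
\[ \sum_k\tau_k\leq4(J+1)M^6\qquad\text{and}\qquad\Phi(\tau)\leq10M^6, \]
such that every graph with stretch sequence $\tau$ has $\Omega(JM^2)$ extreme points.
\end{lemma}
\begin{proof}
For $s=0,\dots,J$, let $R_s$ be the set of coprime pairs $(\alpha,\beta)\in\mathbb N_+^2$ with
\[ \beta\leq M/2^s\qquad\text{and}\qquad4^s\beta<\alpha\leq2\cdot4^s\beta. \]
Then $|R_s|=4^s\sum_{\beta\leq M/2^s}\varphi(\beta)$, where $\varphi$ is Euler's totient function. For $B\in\mathbb N_+$, the sum $\sum_{\beta\leq B}\varphi(\beta)$ is at most $B^2$, and it is well known to be $\Omega(B^2)$. Hence $|R_s|\leq M^2$ and $|R_s|=\Omega(M^2)$, uniformly in $s$.

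The sets $R_s$ are disjoint, and all their pairs have distinct ratios $\alpha/\beta$. List the pairs by increasing ratio as $(\alpha_1,\beta_1),\dots,(\alpha_p,\beta_p)$, where $p=\Omega(JM^2)$. Put $t_i=1+\alpha_1+\dots+\alpha_i$ for $0\leq i\leq p$. Let $\tau$ contain the value $t_i$ exactly $\beta_i$ times, for each $i\in[p]$.

By Observation~\ref{obs:front}, a graph with stretch sequence $\tau$ has exactly $p+1$ non-dominated points, with stretches $t_0,\dots,t_p$. Consecutive points differ by $(-\beta_i,\alpha_i)$. As $\alpha_i/\beta_i$ is strictly increasing, all these points are extreme.

Every pair in $R_s$ has $\alpha\leq2^{s+1}M$. So $(\alpha_i,\beta_i)\in R_s$ implies
\[ t_i\leq1+\sum_{s'=0}^{s}2^{s'+1}M^3\leq2^{s+2}M^3. \]
The second components of the pairs in $R_s$ sum to at most $M^3/2^s$. Hence each $R_s$ contributes at most $4M^6$ to $\sum_k\tau_k$, which proves the first inequality. We also obtain $K\leq2M^3$ and $\tau_1\leq4M^4$. Splitting the indices at $M^2$ gives
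\[ \Phi(\tau)\leq K+M^2\tau_1+\frac{4(J+1)M^6}{2J+1}\leq10M^6, \]
as claimed. \qed
\end{proof}

We apply \Cref{thm:real} to this sequence, with $M$ as large as the size bounds allow for $n$ vertices. For degree-3 bounded graphs, we can take $M^6=\Theta(n)$ and obtain $\Omega(n^{1/3}\log n)$ extreme points. For degree-3 bounded outerplanar graphs, we can take $M^6=\Theta(n/\log n)$ and obtain $\Omega(n^{1/3}\log^{2/3}n)$ extreme points.

\subsubsection{The Directed Case.}
Consider the digraph $G(I)$ from \Cref{sec:YN} with $I=\{(i,j)\in[p]^2:i+j>p\}$. For each $z\in[p]$, exactly $z$ shortcuts have $i+j+1=2p+2-z$. So, after subtracting $4p-1$ from all costs, the non-dominated points are
\[ y_z=\Bigl(\frac{z(z+1)}2,\;2p+1-z\Bigr)\text{ for }0\leq z<p,\qquad\text{and}\qquad y^*=\Bigl(\frac{p(p+1)}2,\;1\Bigr). \]
Fix an integer $z$ with $0\leq z<(p-1)/4$, and let $\lambda=(2,2z+1)$. Then
\[ \lambda\cdot(y_{z'}-y_z)=(z'-z)^2\qquad\text{and}\qquad\lambda\cdot(y^*-y_z)=p(p-1-4z)+z^2>0. \]
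So $y_z$ is the unique minimizer of this weighted sum. Hence $G(I)$ has $4p$ vertices and at least $(p-1)/4$ extreme points. Together with $|\YX|\leq n-1$, this completes the proof of \Cref{thm:YX}.

\section{Conclusion}\label{sec:conclusion}
For unweighted instances, the linear bound of Bökler and Jasper has the right order in the directed case, even for extreme points. In the undirected case, the quantity $\Phi(\tau)$ determines up to a constant factor how many edges a given front requires, and this yields the exact orders of the maximum sizes of $\YN$ and $\YX$.

Two questions remain open. First, the stretch sequence is also defined for unit costs and arbitrary lengths. Our proof of \Cref{thm:lower} uses unit lengths, and we do not know whether the theorem extends to this setting. Second, one may minimize the number of vertices instead of the number of edges of a graph with a given front. The two measures agree up to constants for degree-3 bounded graphs and for planar graphs. For general graphs, the vertex version appears to depend on the unknown maximum number of edges in graphs of fixed girth.

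\begin{thebibliography}{99}

\bibitem{ABCS25}
Alcántara, D., Blanco, M., Criado, F., Santos, F.: On the convex hull of integer points above the hyperbola. arXiv preprint (2025)

\bibitem{AGS21}
Alon, N., Ganguly, S., Srivastava, N.: High-girth near-Ramanujan graphs with localized eigenvectors. Israel J. Math. \textbf{246} (2021)

\bibitem{AKPW95}
Alon, N., Karp, R.M., Peleg, D., West, D.: A graph-theoretic game and its application to the $k$-server problem. SIAM J. Comput. \textbf{24}(1), 78--100 (1995)

\bibitem{ADDJS93}
Althöfer, I., Das, G., Dobkin, D., Joseph, D., Soares, J.: On sparse spanners of weighted graphs. Discrete Comput. Geom. \textbf{9}(1), 81--100 (1993)

\bibitem{Andrews63}
Andrews, G.E.: A lower bound for the volume of strictly convex bodies with many boundary lattice points. Trans. Amer. Math. Soc. \textbf{106}, 270--279 (1963)

\bibitem{BCJ26a}
Bächler, M., Chimani, M., Jasper, H.: Parameterized complexity of spanner problems with independent weights and lengths. arXiv:2609.29259 (2026)

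\bibitem{BEG22}
Bezdrighin, M., Elkin, M., Ghaffari, M., Grunau, C., Haeupler, B., Ilchi, S., Rozho\v{n}, V.: Deterministic distributed sparse and ultra-sparse spanners and connectivity certificates. arXiv:2204.14086 (2022)

\bibitem{BCJ25}
Bökler, F., Chimani, M., Jasper, H.: Simple approximations for general spanner problems. arXiv:2506.23638 (2025)

\bibitem{BCJ26b}
Bökler, F., Chimani, M., Jasper, H.: One-exact approximate Pareto sets for APX-hard multiobjective problems. In: ESA 2026. LIPIcs, vol.~388, article 112 (2026)

\bibitem{BJ22}
Bökler, F., Jasper, H.: Complexity of the multiobjective spanner problem. arXiv:2206.08805 (2022)

\bibitem{BS02}
Bollobás, B., Szemerédi, E.: Girth of sparse graphs. J. Graph Theory \textbf{39}(3), 194--200 (2002)

\bibitem{EN16}
Elkin, M., Neiman, O.: Efficient algorithms for constructing very sparse spanners and emulators. arXiv:1607.08337 (2016)

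\bibitem{ES63}
Erd\H{o}s, P., Sachs, H.: Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe \textbf{12} (1963)

\bibitem{Gonzalez85}
Gonzalez, T.F.: Clustering to minimize the maximum intercluster distance. Theoret. Comput. Sci. \textbf{38}, 293--306 (1985)

\bibitem{Jarnik26}
Jarník, V.: Über die Gitterpunkte auf konvexen Kurven. Math. Z. \textbf{24}, 500--518 (1926)

\bibitem{KLM09}
Kavitha, T., Liebchen, C., Mehlhorn, K., Michail, D., Rizzi, R., Ueckerdt, T., Zweig, K.A.: Cycle bases in graphs: characterization, algorithms, complexity, and applications. Comput. Sci. Rev. \textbf{3}(4), 199--243 (2009)

\bibitem{LL25}
Lin, L., Lin, Y.: On the characterization of graphs with tree 3-spanners. arXiv:2502.03741 (2025)

\bibitem{Mader67}
Mader, W.: Homomorphieeigenschaften und mittlere Kantendichte von Graphen. Math. Ann. \textbf{174}, 265--268 (1967)

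\bibitem{PS89}
Peleg, D., Schäffer, A.A.: Graph spanners. J. Graph Theory \textbf{13}(1), 99--116 (1989)

\end{thebibliography}
\end{document}
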